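# Offline Policy Learning with Rough Rewards and Smooth Contrasts: Under Adaptive Logging the Minimax Exponent Can Depend on the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy learning in a $K$-armed contextual bandit on $[0,1]^d$, from a log of $N$ rounds without recorded propensities. The mean rewards are $s$-Hölder and their pairwise differences are $\beta$-Hölder, where $s\le\beta\le1$. A margin condition holds with exponent $\alpha\le1/\beta$ (and a large enough constant if $\alpha\beta=d=1$). Suppose that an adaptive behavior policy plays the optimal arm with probability at least $1/C^\star$ in every round, with $K$ and $C^\star>2$ fixed. We prove that the minimax suboptimality is $N^{-(1+\alpha)\gamma}$ up to a logarithmic factor, where

$$\gamma=\min\Big\{\frac{\beta}{2\beta+d},\ \frac{\lfloor K/2\rfloor+1}{2+d/\beta+\lfloor K/2\rfloor\, d/s}\Big\}.$$

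Thus, when $s<\beta d/(2\beta+d)$, every additional pair of arms costs a power of $N$. This cost vanishes if the data are i.i.d., and it also vanishes if all arms are covered. Under the weaker condition that the optimal arm is covered on average over time, we show that the rate known for $\beta$-Hölder rewards remains attainable exactly when $s\ge\beta d/(2\beta+d)$.

## 1 Introduction

Contextual bandits model repeated decisions in which one sees a context, takes an action, and observes the reward of that action alone. In the offline problem, the learner must choose a policy from a log produced by some behavior policy. Two features of such logs cause difficulty. Poor actions may hardly appear in them, and the behavior policy may have changed in response to the rewards it saw.

A recent paper (Anonymous, n.d.), cited below as [RC], shows that neither feature harms the rate in the classical nonparametric model. Suppose that every mean reward $f_a$ is $\beta$-Hölder, that the margin exponent is $\alpha$, and that the optimal action has time-averaged probability at least $1/C^\star$, with $C^\star\ge2$. Then the minimax suboptimality is $(N/C^\star)^{-\beta(1+\alpha)/(2\beta+d)}$ up to logarithms, for i.i.d. and adaptively collected data alike.

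Suboptimality depends on the rewards only through the contrasts $f_a-f_b$, which can be much smoother than the rewards. A patient's prognosis may be a complicated function of the context even when the benefit of one drug over another is simple. We ask how far the conclusions of [RC] extend when the contrasts are $\beta$-Hölder but the rewards are only $s$-Hölder.

The rate extends down to a sharp threshold in $s$. Below that threshold, partial coverage and adaptive collection each remain free on their own, but with four or more arms their combination has a polynomial cost.

### 1.1 Main contributions

For integers $q\ge1$, put

$$\gamma_q=\min\Big\{\frac{\beta}{2\beta+d},\frac{q+1}{2+d/\beta+qd/s}\Big\},\qquad \gamma_\infty=\min\Big\{\frac{\beta}{2\beta+d},\frac sd\Big\},\qquad s_0=\frac{\beta d}{2\beta+d}.$$

If $s\ge s_0$, all these exponents equal $\beta/(2\beta+d)$. If $s<s_0$, then $\beta/(2\beta+d)>\gamma_1>\gamma_2>\cdots$, and $\gamma_q\to\gamma_\infty=s/d$. All results are under the assumptions of Section 2. In particular, $K$ is fixed and propensities are not recorded.

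First, we determine the minimax rate when coverage holds in every round with a fixed coefficient. Up to a logarithmic factor it is $N^{-(1+\alpha)\gamma}$, with $\gamma$ as follows (Theorems 3.1–3.3).

| Behavior policy | All arms covered ($C^\star>K$) | Optimal arm covered ($C^\star>2$) |
|---|---|---|
| Ignores past rewards (e.g., i.i.d. data) | $\gamma_1$ | $\gamma_1$ |
| Fully adaptive | $\gamma_1$ | $\gamma_{\lfloor K/2\rfloor}$ |

The lower right entry is the main result. For example, take $d=\alpha=\beta=1$ and $s=1/6$. With i.i.d. data the rate is $N^{-4/9}$ for every $K$. With adaptive data and optimal-arm coverage it is $N^{-4/9}$ for two or three arms, $N^{-2/5}$ for four or five, and $N^{-8/21}$ for six or seven.

Second, under the time-averaged coverage of [RC] with known $C^\star$, we attain $\widetilde O((N/C^\star)^{-(1+\alpha)\gamma_\infty})$ (Theorem 4.1). Applying [RC] with smoothness $s$ gives only $s/(2s+d)$ in place of $\gamma_\infty$. For fixed $C^\star>2$, our lower bound shows that the threshold $s_0$ is exact, and that no exponent above $\gamma_\infty$ is valid for every $K$.

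### 1.2 Related work

**Offline policy learning.** The nonparametric bandit model with a margin follows Rigollet & Zeevi (2010) and Perchet & Rigollet (2013). Single-policy coverage is studied by Rashidinejad et al. (2021), and pessimism over a set of plausible models by Xie et al. (2021). Bibaut et al. (2021), Jin et al. (2022) and Zhan et al. (2024) learn policies from adaptive data using known propensities. The algorithms of [RC] use no propensities, and neither do ours.

**Smooth contrasts.** The closest work is that of Gao & Han (2020), who estimate the contrast of two arms from independent samples. They obtain the exponent $\gamma_1$ for random designs by matching unusually close pairs, and $\gamma_\infty$ for interleaved grids. These two exponents and the threshold $s_0$ are therefore not new. Kennedy et al. (2024), Hou & Li (2026) and Liu & Neykov (2026) develop the i.i.d. theory further. Correlating the propensity with a random rough baseline is a lower bound device of Robins et al. (2009), and our construction is a sequential version of it. To our knowledge, the exponents $\gamma_2,\gamma_3,\dots$ and their link to the number of arms have not appeared in this problem before.

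**Feedback from past outcomes.** Adaptive designs can inflate the error in one coordinate of a linear model by a factor that grows with the dimension (Lattimore, 2023; Lin et al., 2023). In panel data with feedback, one differences outcomes and uses earlier variables as instruments (Anderson & Hsiao, 1981; Arellano & Bond, 1991; see Bonhomme, 2025). Our moment conditions are of this kind. The new step is to determine how many of them are needed to find a good arm under partial coverage.

## 2 Problem setup

The vectors $(X_i,Y_i^{(1)},\dots,Y_i^{(K)})$, $i\le N$, are i.i.d., and $K\ge2$. The context law $P_X$ has a density on $[0,1]^d$ with values in $[\underline c,\bar c]$, where $0<\underline c\le1\le\bar c$. Rewards lie in $[0,1]$, and $\mathbb E[Y_i^{(a)}\mid X_i]=f_a(X_i)$.

In round $i$, an action $A_i\sim\mu_i(\cdot\mid X_i,\mathcal F_{i-1})$ is drawn with fresh randomness, where $\mathcal F_{i-1}$ is the log so far. The reward is $Y_i=Y_i^{(A_i)}$. The learner sees the ordered log $(X_i,A_i,Y_i)_{i\le N}$ but not $\mu$.

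Let $f^\star=\max_af_a$, and let $\pi^\star$ be a measurable optimal policy. For a class $\mathcal P$ of pairs (bandit instance, behavior policy), define

$$\mathrm{Sub}(\hat\pi)=\mathbb E\big[f^\star(X)-f_{\hat\pi(X)}(X)\big],\qquad \mathcal R(\mathcal P)=\inf_{\hat\pi}\sup_{\mathcal P}\mathrm{Sub}(\hat\pi),$$

where $X\sim P_X$ is independent of the log.

### 2.1 Assumptions

Distances are in the maximum norm.

**Assumption 2.1 (Smoothness).** For some $0<s\le\beta\le1$ and $L>0$, and for all $a,b,x,x'$,

$$|f_a(x)-f_a(x')|\le L\|x-x'\|^s,\qquad |(f_a-f_b)(x)-(f_a-f_b)(x')|\le L\|x-x'\|^\beta .$$

The case $s=\beta$ is the model of [RC], up to the value of $L$.

Let $f^{(2)}(x)$ be the largest $f_a(x)$ strictly below $f^\star(x)$, with $f^{(2)}(x)=f^\star(x)$ if all arms tie.

**Assumption 2.2 (Margin).** For some $0<\alpha\le1/\beta$ and $C_\alpha>0$,

$$P_X\big(0<f^\star(X)-f^{(2)}(X)\le t\big)\le C_\alpha t^\alpha\qquad\text{for all }t\in[0,1].$$

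In the boundary case $\alpha\beta=d=1$, our lower bounds also require $C_\alpha$ to exceed a constant determined by the other parameters. We assume this throughout.

### 2.2 Coverage conditions

**Definition 2.3.** Fix $C^\star\ge1$. The following classes consist of pairs that satisfy Assumptions 2.1 and 2.2, together with the stated condition for every $x$ and along every history.

- $\mathcal P_{\rm avg}$: $\frac1N\sum_i\mu_i(\pi^\star(x)\mid x,\mathcal F_{i-1})\ge1/C^\star$.
- $\mathcal P_{\rm opt}$: $\mu_i(\pi^\star(x)\mid x,\mathcal F_{i-1})\ge1/C^\star$ for every $i$.
- $\mathcal P_{\rm all}$: $\mu_i(a\mid x,\mathcal F_{i-1})\ge1/C^\star$ for every $i$ and $a$.
- $\mathcal P_{\rm blind}$: the condition of $\mathcal P_{\rm opt}$ holds, and no $\mu_i$ depends on past rewards.

The first condition is that of [RC], read pathwise. We have $\mathcal P_{\rm all}\cup\mathcal P_{\rm blind}\subseteq\mathcal P_{\rm opt}\subseteq\mathcal P_{\rm avg}$.

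Unless stated otherwise, $N$ is sufficiently large, and $\lesssim$, $\gtrsim$, $\asymp$ hide constants that may depend on every parameter except $N$. The symbol $\widetilde O$ also hides powers of $\log N$.

## 3 Minimax rates

The rough part of the reward is common to all arms, so it nearly cancels between two visits to a small cell. With i.i.d. data, one can compare arms $a$ and $b$ using the cells in which $a$ was followed by $b$. With adaptive data this selection is biased, because the second action may respond to the noise in the first reward.

Selecting on the first action alone is still valid, and gives one equation for each arm played at first visits. However, an arm that appears only at second visits adds an unknown and no equation. Its equation must come from third visits, which may introduce further arms. Our algorithm follows such chains to a depth $q$.

Put $\varepsilon=N^{-\gamma_q}$. The definition of $\gamma_q$ says exactly that

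$$\varepsilon^2\cdot N\varepsilon^{d/\beta}\,\min\{1,N\varepsilon^{d/s}\}^q=1.\tag{1}$$

Partition the cube into *bins* of side $H=1/\lceil\varepsilon^{-1/\beta}\rceil$. Partition each bin into *cells* of side $h=H/\lceil H/h_0\rceil$, where $h_0=\min\{\varepsilon^{1/s},N^{-1/d}\}$. Since $H\ge h_0/2$, we have $h_0/3\le h\le h_0$.

Fix a bin. Call a cell *full* if it contains at least $q+1$ contexts, and number the full cells of the bin $j=1,\dots,n$. Let $(A_{j,k},Y_{j,k})$ be the action and reward at the $k$th visit to cell $j$. Define

$$\hat p_k(a)=\frac1n\sum_j\mathbf 1\{A_{j,k}=a\},\qquad \hat p_k(a,b)=\frac1n\sum_j\mathbf 1\{A_{j,k}=a,\,A_{j,k+1}=b\}.$$

A set in place of an arm denotes the sum over that set.

A vector $\theta\in[-1,0]^K$ represents a guess of $(f_a-f^\star)_a$ on the bin. Put

$$M_k(a,b;\theta)=\frac1n\sum_j\mathbf 1\{A_{j,k}=a,\,A_{j,k+1}=b\}\big[(Y_{j,k}-\theta_a)-(Y_{j,k+1}-\theta_b)\big],$$

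$$\eta=L(H^\beta+h^s)+\sqrt{(\log N)/n},\qquad S(\theta)=\{a:\theta_a\ge-\eta\}.$$

Let $\Theta$ be the set of $\theta\in[-1,0]^K$ such that, for all $k\le q$ and all $a$,

$$\Big|\sum_bM_k(a,b;\theta)\Big|\le2\eta,\tag{2}$$

$$\hat p_1(S(\theta))\ge\frac1{C^\star}-\eta,\qquad \hat p_k(a,S(\theta))\ge\frac{\hat p_k(a)}{C^\star}-\eta.\tag{3}$$

> **Algorithm 1: Pessimism over chains of visits**
>
> **Input:** test point $x$, the log, depth $q$.
> 1. Form $\Theta$ for the bin containing $x$. If $n=0$ or $\Theta=\emptyset$, return any arm.
> 2. Choose $\hat\theta\in\arg\min_{\theta\in\Theta}\sum_a\hat p_1(a)\theta_a$.
> 3. Return an arm $\hat a\in S(\hat\theta)$ with the largest $\hat p_1(\hat a)$, or any arm if $S(\hat\theta)$ is empty.

The set $\Theta$ is a union of at most $2^K$ polytopes, so step 2 reduces to that many linear programs.

**Theorem 3.1.** *For fixed $K\ge2$ and $C^\star\ge1$, Algorithm 1 with $q=\lfloor K/2\rfloor$ satisfies*

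$$\sup_{\mathcal P_{\rm opt}}\mathrm{Sub}(\hat\pi)\lesssim(\log N)^{(1+\alpha)/2}\,N^{-(1+\alpha)\gamma_{\lfloor K/2\rfloor}}.$$

The proof is in Section 5.1.

When $s<s_0$, the algorithm uses only a polynomially small fraction of the log. Nevertheless, its exponent cannot be improved.

**Theorem 3.2.** *For fixed $K\ge2$ and $C^\star>2$,*

$$\mathcal R(\mathcal P_{\rm avg})\ge\mathcal R(\mathcal P_{\rm opt})\gtrsim N^{-(1+\alpha)\gamma_{\lfloor K/2\rfloor}}.$$

The proof is in Appendix B.1. It constructs two hypotheses with different optimal arms, each with a random rough baseline. The behavior policy correlates its action with the baseline so that the next observation has exactly the same law under both hypotheses. Each such observation pulls the two posteriors of the baseline apart. At the next nearby visit, the policy offsets the discrepancy using a new pair of suboptimal arms. It runs out of arms after $\lfloor K/2\rfloor$ visits.

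The dependence on $K$ requires both feedback from rewards and partial coverage.

**Theorem 3.3.** *Fix $K\ge2$. Let $\mathcal P$ be either $\mathcal P_{\rm blind}$ with fixed $C^\star>2$, or $\mathcal P_{\rm all}$ with fixed $C^\star>K$. Then*

$$N^{-(1+\alpha)\gamma_1}\lesssim\mathcal R(\mathcal P)\lesssim(\log N)^{(1+\alpha)/2}N^{-(1+\alpha)\gamma_1}.$$

*The lower bounds hold already for i.i.d. data.*

The two halves are proved in Appendices A.1 and B.2.

## 4 Coverage on average

In $\mathcal P_{\rm avg}$, the optimal arm may be absent for long stretches, so the truth need not satisfy (3). We instead use cells large enough that an optimal action is played in each of them.

Reset the scales by putting

$$h_0=\Big(\frac{2C^\star\log N}{\underline cN}\Big)^{1/d},\qquad H=1/\big\lfloor h_0^{-d/(2\beta+d)}\big\rfloor,\qquad h=H/\lfloor H/h_0\rfloor .$$

We may assume $h_0\le1$, since otherwise any policy satisfies the bound below. Call a set $S$ of arms *complete* for a bin if every cell of the bin contains a round whose action is in $S$. For such a set, let $(A_{j,S},Y_{j,S})$ be the action and reward in the first such round in cell $j$.

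> **Algorithm 2: Best complete set**
>
> **Input:** test point $x$, the log, $C^\star$.
> 1. For each set $S$ complete for the bin of $x$, compute the average $\bar Y_S$ of $Y_{j,S}$ over the cells. If there is no such set, return any arm.
> 2. Choose a complete set $\hat S$ maximizing $\bar Y_S$.
> 3. Return the most frequent arm among the $A_{j,\hat S}$.

**Theorem 4.1.** *For fixed $K$ and every $C^\star\ge1$, Algorithm 2 satisfies*

$$\sup_{\mathcal P_{\rm avg}}\mathrm{Sub}(\hat\pi)\le\widetilde O\big((N/C^\star)^{-(1+\alpha)\gamma_\infty}\big),$$

*with constants that do not depend on $C^\star$.*

The proof is in Appendix A.2. Combining this with Theorem 3.2 shows how far the guarantee of [RC] extends.

**Corollary 4.2.** *Fix $C^\star>2$.*

1. *For each fixed $K\ge2$, we have $\mathcal R(\mathcal P_{\rm avg})=\widetilde O(N^{-\beta(1+\alpha)/(2\beta+d)})$ if and only if $s\ge s_0$.*
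2. *The largest $\gamma$ such that $\mathcal R(\mathcal P_{\rm avg})=\widetilde O(N^{-(1+\alpha)\gamma})$ for all fixed $K$ and $C_\alpha$ is $\gamma_\infty$.*

## 5 Proof of main results

This section analyzes Algorithm 1. We start with tools shared by all three upper bounds.

**Lemma 5.1.** *Let $Z_t\in[0,1]$ be adapted to a filtration $(\mathcal G_t)$. Let $I_t\in\{0,1\}$ be predictable, with $\sum_tI_t\le n$ for a deterministic $n\ge1$. With probability at least $1-2N^{-2}$,*

$$\Big|\sum_tI_t\big(Z_t-\mathbb E[Z_t\mid\mathcal G_{t-1}]\big)\Big|\le\sqrt{n\log N}.$$

*Proof.* By Hoeffding's lemma, $\exp\big(u\sum_tI_t(Z_t-\mathbb E[Z_t\mid\mathcal G_{t-1}])-u^2\sum_tI_t/8\big)$ has mean at most one. Apply Markov's inequality with $u=\pm4\sqrt{(\log N)/n}$. ∎

We apply this conditionally on all contexts, revealing $A_1,Y_1,A_2,Y_2,\dots$ in order. In this filtration, $A_i$ still has law $\mu_i(\cdot\mid X_i,\mathcal F_{i-1})$, and $Y_i$ still has mean $f_{A_i}(X_i)$. The full cells and their visit times are deterministic.

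**Lemma 5.2.** *If $\mathbb P(f^\star(x)-f_{\hat\pi(x)}(x)>r)\le\varrho$ for every $x$, then $\mathrm{Sub}(\hat\pi)\le C_\alpha r^{1+\alpha}+\varrho$.*

*Proof.* A loss in $(0,r]$ at $x$ implies $0<f^\star(x)-f^{(2)}(x)\le r$, and every loss is at most one. ∎

A failure probability $\varrho=O(1/N)$ is negligible, because $(1+\alpha)\beta/(2\beta+d)\le1$. So it suffices to bound the loss at a fixed test point $x$.

Write $\tau_a=f_a(x)-f^\star(x)\in[-1,0]$ and $g=f_{\pi^\star(x)}$. For every $x'$ in the bin of $x$, Assumption 2.1 gives

$$|f_a(x')-g(x')-\tau_a|\le LH^\beta,\qquad\text{and hence}\qquad \pi^\star(x')\in S(\tau).\tag{4}$$

### 5.1 Proof of Theorem 3.1

We first show that the truth is feasible.

**Lemma 5.3.** *For any fixed depth $q$ and any pair in $\mathcal P_{\rm opt}$, with probability $1-O(1/N)$ we have $\eta\lesssim\varepsilon\sqrt{\log N}$ and $\tau\in\Theta$.*

*Proof.* A cell has probability $p\asymp h^d$, and $Np\le\bar c$. It is therefore full with probability at least

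$$\binom N{q+1}p^{q+1}(1-p)^N\gtrsim(Nh^d)^{q+1}.$$

By (1), $\mathbb En\gtrsim NH^d(Nh^d)^q\asymp\varepsilon^{-2}$. Increasing functions of distinct multinomial counts are negatively associated, so their sum obeys the Chernoff bound (Dubhashi & Ranjan, 1998). Thus $\mathbb P(n\le\mathbb En/2)\le e^{-\mathbb En/8}\le1/N$, which gives the bound on $\eta$.

Now condition on the contexts. The indicator $\mathbf 1\{A_{j,k}=a\}$ is known before either $Y_{j,k}$ or $Y_{j,k+1}$ is revealed. Two applications of Lemma 5.1 let us replace these rewards by their conditional means. By (4) and the smoothness of $g$,

$$\Big|\sum_bM_k(a,b;\tau)\Big|\le2\sqrt{(\log N)/n}+2LH^\beta+Lh^s\le2\eta.$$

By (4) again, each action in the bin lies in $S(\tau)$ with conditional probability at least $1/C^\star$. Apply Lemma 5.1 to $\mathbf 1\{A_i\in S(\tau)\}$, first at first visits and then at $(k+1)$th visits that follow action $a$. This gives (3). A union bound over the $3qK+1$ applications completes the proof. ∎

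The next lemma shows that a disagreement between two feasible vectors forces a larger disagreement at another arm.

**Lemma 5.4.** *Let $\theta,\theta'\in\Theta$ and $v=\theta-\theta'$. Suppose that $k\le q$ and $\hat p_k(a)v_a\ge\rho\ge12C^\star\eta$. Then some arm $b$ satisfies*

$$v_b>v_a\qquad\text{and}\qquad\hat p_{k+1}(b)\,v_b\ge\frac{\rho}{2C^\star K}.$$

*Proof.* Subtracting the constraints (2) for $\theta$ and $\theta'$ gives

$$\Big|\sum_b\hat p_k(a,b)(v_a-v_b)\Big|\le4\eta.\tag{5}$$

Every $b\in S(\theta')$ has $v_b\le\eta<v_a\le1$. By (3), these arms contribute at least

$$\big(\hat p_k(a)/C^\star-\eta\big)(v_a-\eta)\ge\rho/C^\star-2\eta$$

to the sum in (5). Only arms with $v_b>v_a$ contribute negatively, so

$$\sum_{b:\,v_b>v_a}\hat p_k(a,b)(v_b-v_a)\ge\frac\rho{C^\star}-6\eta\ge\frac\rho{2C^\star}.$$

Take the largest term, and use $\hat p_{k+1}(b)\ge\hat p_k(a,b)$ and $v_a>0$. ∎

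Work on the event of Lemma 5.3, and put

$$v=\tau-\hat\theta,\qquad\rho_0=12C^\star(2C^\star K)^q\eta.$$

If $\max_a\hat p_1(a)v_a\ge\rho_0$, then applying Lemma 5.4 for $k=1,\dots,q$ produces $q+1$ distinct arms with $v_a>0$. If $\min_a\hat p_1(a)v_a\le-\rho_0$, then exchanging $\tau$ and $\hat\theta$ produces $q+1$ distinct arms with $v_a<0$. These cannot both occur, because $2q+2>K$.

The pessimistic choice of $\hat\theta$ gives $\sum_a\hat p_1(a)v_a\ge0$. So if the maximum is below $\rho_0$, the minimum is at least $-K\rho_0$. In either case,

$$\hat p_1(a)v_a\ge-K\rho_0\qquad\text{for all }a.$$

For large $N$, (3) and step 3 of the algorithm give

$$\hat p_1(\hat a)\ge\frac1{2C^\star K},\qquad\tau_{\hat a}=\hat\theta_{\hat a}+v_{\hat a}\ge v_{\hat a}-\eta.\tag{6}$$

The loss at $x$ is therefore $-\tau_{\hat a}\le\eta+2C^\star K^2\rho_0\lesssim\varepsilon\sqrt{\log N}$. Lemma 5.2 finishes the proof. ∎

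## 6 Discussion

For fixed $C^\star>2$, the rate of [RC] extends to rough rewards with smooth contrasts exactly when $s\ge s_0$. Below this threshold, with at least four arms, adaptive logs that cover the optimal arm are polynomially less informative than i.i.d. logs with the same coverage. This is a worst-case statement. The behavior policy in our lower bound is tailored to the instance, and its propensities are hidden from the learner.

Two questions remain open. For fixed $K$ and $s<s_0$, we determine the exponent under per-round coverage, but under time-averaged coverage we only place it between $\gamma_\infty$ and $\gamma_{\lfloor K/2\rfloor}$. Our algorithms also take $C^\star$ and smoothness parameters as inputs, and we have not determined the optimal dependence on a growing $C^\star$ below the threshold.

## References

Anderson, T. W. and Hsiao, C. Estimation of dynamic models with error components. *JASA*, 76, 1981.

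Anonymous. Offline policy learning for nonparametric contextual bandits under relaxed coverage. Manuscript under double-blind review, n.d. [RC]

Arellano, M. and Bond, S. Some tests of specification for panel data. *Review of Economic Studies*, 58, 1991.

Audibert, J.-Y. and Tsybakov, A. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 2007.

Aumann, R. and Maschler, M. *Repeated Games with Incomplete Information*. MIT Press, 1995.

Bibaut, A., Kallus, N., Dimakopoulou, M., Chambaz, A. and van der Laan, M. Risk minimization from adaptively collected data. *NeurIPS*, 2021.

Bonhomme, S. Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576, 2025.

Dubhashi, D. and Ranjan, D. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13, 1998.

Gao, Z. and Han, Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*, 2020.

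Hou, Y. and Li, Z. Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623, 2026.

Jin, Y., Ren, Z., Yang, Z. and Wang, Z. Policy learning "without" overlap. arXiv:2212.09900, 2022.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52, 2024.

Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. Statistical limits of adaptive linear models. arXiv:2310.00532, 2023.

Liu, S. and Neykov, M. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

Perchet, V. and Rigollet, P. The multi-armed bandit problem with covariates. *Annals of Statistics*, 41, 2013.

Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. Bridging offline reinforcement learning and imitation learning. *NeurIPS*, 2021.

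Rigollet, P. and Zeevi, A. Nonparametric bandits with covariates. arXiv:1003.1630, 2010.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

Zhan, R., Ren, Z., Athey, S. and Zhou, Z. Policy learning with adaptively collected data. *Management Science*, 70, 2024.

## A Proofs of the remaining upper bounds

### A.1 Upper bounds in Theorem 3.3

Use Algorithm 1 with $q=1$, and put $v=\tau-\hat\theta$. By (6) and Lemmas 5.2 and 5.3, it suffices to show that $v_{\hat a}\ge-O(\eta)$ with probability $1-O(1/N)$.

**All arms covered.** Lemma 5.1 gives $\hat p_1(a)\ge1/C^\star-\eta$, and then

$$\hat p_1(a,b)\ge\hat p_1(a)/C^\star-\eta\ge\tfrac12(C^\star)^{-2}\qquad\text{for all }a,b.$$

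Let $a$ maximize $v_a$. All terms in (5) are then nonnegative, so $v_a-v_{\hat a}\le8(C^\star)^2\eta$. Also $v_a\ge v_{\pi^\star(x)}=-\hat\theta_{\pi^\star(x)}\ge0$. This gives the claim.

**Reward-blind logging.** Add to $\Theta$ the constraints $|M_1(a,b;\theta)|\le2\eta$ for all $a,b$. Given all contexts and actions, the rewards are now independent with means $f_{A_i}(X_i)$. The argument of Lemma 5.3, applied under this conditioning, shows that $\tau$ satisfies the new constraints with probability $1-O(1/N)$. Hence

$$\hat p_1(a,b)\,|v_a-v_b|\le4\eta\qquad\text{for all }a,b.$$

By (3) and (6), some $b\in S(\tau)$ has $\hat p_1(\hat a,b)\ge(2C^\star K)^{-2}$. This arm satisfies $v_b\ge-\eta$. Therefore $v_{\hat a}\ge-\eta-16(C^\star K)^2\eta$. ∎

### A.2 Proof of Theorem 4.1

Now let $n=(H/h)^d\le N$ be the total number of cells in the bin, and define $\eta$ and $S(\tau)$ by the same formulas as before. We have $h_0\le h\le2h_0$ and $H\asymp h_0^{d/(2\beta+d)}$. Thus

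$$\eta\lesssim\sqrt{\log N}\;h_0^{d\gamma_\infty},$$

with a constant independent of $C^\star$.

Fix a cell $J$. Call round $i$ a *hit* if $X_i\in J$ and $A_i=\pi^\star(X_i)$, and let $p_i$ be the probability of a hit given $\mathcal F_{i-1}$. Integrating the coverage condition over $J$ gives

$$\sum_ip_i\ge\underline cNh^d/C^\star\ge2\log N.$$

Since $(1-p)e^p\le1$, the process $\mathbf 1\{\text{no hit up to }t\}\exp(\sum_{i\le t}p_i)$ is a supermartingale. So $J$ has no hit with probability at most $N^{-2}$. By (4), $S(\tau)$ is complete with probability at least $1-1/N$.

For each fixed $S$, apply Lemma 5.1 to the rewards at the first round in each cell whose action lies in $S$. There are at most $n$ such rounds, whether or not $S$ is complete. Let $\bar g$ be the average of $g$ over the cell centers. By (4), with probability $1-O(N^{-2})$, every complete $S$ satisfies

$$\Big|\bar Y_S-\bar g-\frac1n\sum_j\tau_{A_{j,S}}\Big|\le\eta.$$

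Comparing $\hat S$ with $S(\tau)$ gives $\frac1n\sum_j\tau_{A_{j,\hat S}}\ge-3\eta$. All terms are nonpositive, and the returned arm $\hat a$ accounts for at least a fraction $1/K$ of them. Hence $\tau_{\hat a}\ge-3K\eta$, and Lemma 5.2 applies. ∎

## B Proofs of the lower bounds

### B.1 Proof of Theorem 3.2

**Step 1: the reward functions.** Let $q=\lfloor K/2\rfloor$. Choose $\kappa\in(0,1/2]$ with $(1-\kappa)^2/2\ge1/C^\star$, and put

$$\lambda=12q\,2^{d+3}/\kappa,\qquad\Lambda=\lambda^q.$$

Label $2q$ of the arms $\pm1,\dots,\pm q$, and set $u_{\pm k}=\pm\lambda^{k-1}$. Any remaining arm has $u_a=0$. Define offsets $o_{\pm1}=0$, and $o_a=|u_a|+1$ for all other arms.

Let $P_X$ be uniform, and put

$$\varepsilon=N^{-\gamma_q},\qquad H=1/\lceil\varepsilon^{-1/\beta}\rceil,\qquad h=\varepsilon^{1/s},\qquad\delta=c_0\varepsilon,\qquad m=\lceil c_1H^{\alpha\beta-d}\rceil.$$

The constants $c_0,c_1\in(0,1]$ are chosen below, $c_0$ first. As in Audibert & Tsybakov (2007), only $m$ bins $B_1,\dots,B_m$ of side $H$ are active. Define

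$$\psi_j(x)=\big(\operatorname{dist}(x,\mathbb R^d\setminus B_j)/H\big)^\beta .$$

For $z\in\mathbb Z^d$, let $\phi_z(x)=\prod_{l=1}^d(1-|x_l/h-z_l|)_+$. These functions sum to one, and at most $2^d$ of them are nonzero at any point. Given signs $\xi_{j,z}$, put

$$W_j(x)=\sum_z\xi_{j,z}\phi_z(x).$$

Then $|W_j|\le1$. Our prior makes the signs independent and uniform. Under it, $W_j(x)$ has mean zero and variance $V_0(x)=\sum_z\phi_z(x)^2\ge2^{-d}$.

For $\omega\in\{\pm1\}^m$, the rewards are Bernoulli with means

$$f_a(x)=\frac12+\delta\sum_{j=1}^m\psi_j(x)\big(\Lambda W_j(x)+\omega_ju_a-o_a\big).\tag{7}$$

Take $N$ large enough that $\delta\Lambda^2\le1$. Then $|f_a-1/2|\le2\delta\Lambda\le1/4$. On $B_j$, arm $\omega_j$ is optimal and $f^\star-f^{(2)}=2\delta\psi_j$. Outside the active bins all arms tie, and we set $\pi^\star=+1$.

To check smoothness, put $r=\|x-x'\|$ and note that

$$|\psi_j(x)-\psi_j(x')|\le\min\{1,(r/H)^\beta\}\le(r/H)^s,\qquad|W_j(x)-W_j(x')|\le2d\,(r/h)^s.$$

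At most one summand in (7) is nonzero at any point, and $H\ge h/2$. So each $f_a$ has $s$-Hölder constant $O(\delta/h^s)=O(c_0)$. The terms $W_j$ cancel in contrasts, which therefore have $\beta$-Hölder constant $O(\delta/H^\beta)=O(c_0)$. Assumption 2.1 holds for small $c_0$.

For the margin, $\alpha\le1/\beta$ gives

$$P_X(0<f^\star-f^{(2)}\le t)\le mH^d\min\Big\{1,2d\Big(\frac t{2\delta}\Big)^{1/\beta}\Big\}\le2d\,mH^d\Big(\frac t{2\delta}\Big)^\alpha.$$

If $\alpha\beta<d$, then $mH^d\le2c_1\varepsilon^\alpha$ for large $N$, so Assumption 2.2 holds for small $c_1$. If $\alpha\beta=d=1$, take $c_1=1$. Then $mH^d\le\varepsilon^\alpha$, and the assumption holds for large $C_\alpha$. In both cases $mH^d\asymp\varepsilon^\alpha$.

**Step 2: the behavior policy.** Outside the active bins, play $\pm1$ with equal probability. Inside $B_j$, the policy depends only on $\omega_j$, the signs $\xi_{j,\cdot}$, and the earlier rounds in $B_j$. We fix this bin and drop the index $j$ until Step 4, so that $\omega\in\{\pm1\}$.

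Join two rounds in the bin if their contexts are at distance less than $2h$. The *rank* of round $i$ is the size of its connected component among rounds up to and including $i$. If two rounds are not joined, the values of $W$ at their contexts involve disjoint sets of signs.

We define the policies for all $(\omega,\xi)$ together, by induction on time. Suppose they are defined before round $i$, and let $x$ be the current context. For each $\omega$, let $\Pi^\omega$ be the posterior of $\xi$ given the past under hypothesis $\omega$. Put

$$D^\omega=\mathbb E_{\Pi^\omega}W(x),\qquad V^\omega=\operatorname{Var}_{\Pi^\omega}W(x),\qquad\Delta=\frac\Lambda2(D^+-D^-).$$

These are functions of $x$ and the observed history.

If the rank $k$ exceeds $q$, play $\pm1$ with equal probability. Otherwise define a vector $p$ as follows.

- If $k=1$, put $p_{\pm1}=1/2$. Here $\Delta=0$, since no earlier round involves the relevant signs.
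- If $2\le k\le q$, put mass $|\Delta|/\lambda^{k-1}$ on arm $-k$ if $\Delta\ge0$, and on arm $+k$ if $\Delta<0$. Split the remaining mass equally between $\pm1$.

In both cases $\sum_ap_a(u_a+\Delta)=0$. Play arm $a$ with probability

$$\mu_i(a\mid x,\mathcal F_{i-1})=p_a(1+T_a),\qquad T_a=-\omega\,\frac{(u_a+\Delta)\,(W(x)-D^\omega)}{\Lambda V^\omega}.\tag{8}$$

These numbers sum to one. The action serves as a signal that moves the posterior mean of $W(x)$ to a prescribed value, as in the splitting lemma of Aumann & Maschler (1995). After a history containing an action of probability zero, play $\pm1$ with equal probability.

**Lemma B.1.** *At every round of rank $k\le q$ where (8) is used, and for both values of $\omega$,*

$$V^\omega\ge2^{-d-1},\qquad|\Delta|\le\kappa\lambda^{k-1},\qquad|T_a|\le\frac{2^{d+3}\lambda^{k-1}}\Lambda\le\frac\kappa{12q}\quad\text{whenever }p_a>0.$$

*Proof.* The third claim follows from the first two, since $|u_a+\Delta|\le2\lambda^{k-1}$ and $|W(x)-D^\omega|\le2$. We prove the first two by induction on time.

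For a fixed history, the likelihood factor of round $l$ depends on $\xi$ only through $W(X_l)$. The posterior therefore factorizes over connected components. If $k=1$, then $W(x)$ has its prior law and both claims hold.

Let $k\ge2$, and put $t=2^{d+3}\lambda^{k-2}/\Lambda\le1/(12q)$. Each of the $k-1$ earlier rounds in the current component had rank at most $k-1$. Up to constants independent of $\xi$, each contributes two factors:

- an action factor $1+T_a$, which lies in $[1-t,1+t]$ by induction;
- a reward factor $2f_a$ or $2(1-f_a)$, which lies in the same interval because $4\delta\Lambda\le4/\Lambda\le t$.

Hence the posterior density of this component's signs, relative to the prior, lies in $[1/r,r]$, where

$$r=\Big(\frac{1+t}{1-t}\Big)^{2q}\le e^{6qt}\le1+12qt\le2.$$

It follows that $V^\omega\ge V_0(x)/2$ and $|D^\omega|\le12qt$. Finally, $|\Delta|\le12qt\Lambda=\kappa\lambda^{k-1}$. ∎

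The lemma shows that (8) is a probability distribution, and that the possible histories are the same for all $(\omega,\xi)$. Each of the arms $\pm1$ always has probability at least $(1-\kappa)^2/2\ge1/C^\star$. Every pair we have constructed therefore lies in $\mathcal P_{\rm opt}$.

**Step 3: rounds of rank at most $q$ carry no information.** Average over $\xi$, and condition on the past and the current context. Since $\mathbb E_{\Pi^\omega}T_a=0$, arm $a$ has probability $p_a$ under both hypotheses. Moreover,

$$\Lambda\,\mathbb E_{\Pi^\omega}[T_aW(x)]=-\omega(u_a+\Delta).$$

The probability of observing action $a$ and reward one is therefore

$$\begin{aligned}
\mathbb E_{\Pi^\omega}\big[p_a(1+T_a)f_a(x)\big]
&=p_a\Big[\tfrac12+\delta\psi(x)\big(\Lambda D^\omega+\omega u_a-o_a-\omega(u_a+\Delta)\big)\Big]\\
&=p_a\Big[\tfrac12+\delta\psi(x)\Big(\tfrac\Lambda2(D^++D^-)-o_a\Big)\Big].
\end{aligned}\tag{9}$$

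This does not depend on $\omega$. The two conditional laws of $(A_i,Y_i)$ are thus identical.

At a round of rank greater than $q$, the two action laws also agree. Both reward probabilities are within $2\delta\Lambda\le1/4$ of $1/2$. Such a round contributes $O(\delta^2)$ to the Kullback–Leibler divergence.

**Step 4: reduction to testing.** For $\omega\in\{\pm1\}^m$, let $Q_\omega$ be the law of the log averaged over $\xi$. Let $\omega'$ differ from $\omega$ only in coordinate $j$. The prior and the likelihood factorize over bins, so only rounds in $B_j$ have different conditional laws under $Q_\omega$ and $Q_{\omega'}$.

A round of rank greater than $q$ has at least $q$ other contexts within distance $2qh$. Given its own context, this has probability at most $\min\{1,N(4qh)^d\}^q$. The chain rule and (1) now give

$$\mathrm{KL}(Q_\omega,Q_{\omega'})\lesssim\delta^2NH^d\min\{1,Nh^d\}^q\le c_0^2,\tag{10}$$

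where the hidden constant does not depend on $c_0$ or $c_1$. For small $c_0$, Pinsker's inequality yields $\mathrm{TV}(Q_\omega,Q_{\omega'})\le1/2$. So for every learner and every $x\in B_j$,

$$Q_\omega(\hat\pi(x)\ne\omega_j)+Q_{\omega'}(\hat\pi(x)\ne\omega'_j)\ge\tfrac12 .$$

Any arm other than $\omega_j$ loses at least $2\delta\psi_j(x)$, whatever $\xi$ is. Averaging over $\xi$ and uniform $\omega$, we obtain

$$\mathcal R(\mathcal P_{\rm opt})\ge\frac14\sum_{j=1}^m\int2\delta\psi_j(x)\,dx\asymp\delta\,mH^d\asymp\varepsilon^{1+\alpha}.\qquad∎$$

### B.2 Lower bounds in Theorem 3.3

Use Step 1 with $q=1$, so that $K-2$ arms have $u_a=0$. For $\mathcal P_{\rm blind}$, let $p$ be uniform on $\{\pm1\}$. For $\mathcal P_{\rm all}$, let $p$ be uniform on all arms, and choose $\kappa$ small enough that $(1-\kappa)/K\ge1/C^\star$.

Play according to $p$ outside the active bins. On $B_j$, use the fixed policy

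$$\mu(a\mid x)=p_a\Big(1-\frac{\omega_ju_aW_j(x)}{\Lambda V_0(x)}\Big).$$

The factor in parentheses is within $2^d/\Lambda\le\kappa$ of one. So the required coverage holds, and the data are i.i.d. for each $(\omega,\xi)$.

Flipping $\omega_j$ together with all the signs $\xi_{j,\cdot}$ leaves $\mu$ unchanged. Hence the contexts and actions have the same joint law under $Q_\omega$ and $Q_{\omega'}$. Condition on them, and form the graph of Step 2 on all rounds in $B_j$. The reward vectors of different components are independent.

An isolated round has the same reward law under both hypotheses, by (9) with $D^\pm=0$. For a component of size $k\ge2$, both reward laws are mixtures of products of Bernoulli laws with parameters within $2\delta\Lambda$ of $1/2$. By joint convexity, their divergence is $O(k\delta^2)$.

The expected number of non-isolated rounds in $B_j$ is $O(NH^d\min\{1,Nh^d\})$. This proves (10) with $q=1$, and the rest of Step 4 applies unchanged. ∎
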